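# Strong-coupling lattice QCD at finite density: the exact Dirac spectrum and the quenched limit at large $N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve quenched $U(N)$ lattice gauge theory with staggered quarks at chemical potential $\mu$, at infinite gauge coupling and in the limit $N\to\infty$, in every dimension $d\ge2$. The eigenvalue density of the Dirac operator is found exactly, in parametric form. For $\mu>0$ it fills an ellipse, in which an elliptic hole opens when $\sinh2\mu>d-1$. The spectrum reaches the quark mass exactly at $\mu=m_\pi/2$. For masses off the imaginary axis and every real $n>0$, the theory with $n$ quarks and $n$ conjugate quarks has the quenched free energy per flavor. At positive mass, the theory without conjugate quarks has it if and only if $\mu\le m_\pi/2$. The limits are uniform in the volume of the lattice, a torus with even sides.

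## I. Introduction

Quenched lattice QCD responds to a chemical potential much earlier than baryons could be produced. Simulations at strong coupling showed the Dirac eigenvalues spreading into the complex plane and the chiral condensate disappearing [1]. The onset was attributed to the pion mass and to the neglected phase of the determinant [2].

Stephanov [3] explained this behavior in a Gaussian matrix model. He computed its eigenvalue density with replicas, and found that the quenched theory is the $n\to0$ limit of a theory in which each of $n$ quarks has a conjugate partner. His model has no space-time. As he pointed out, it therefore cannot relate the onset to the pion mass.

Gaussian models are now well understood. Osborn [4] solved a two-matrix variant at finite size. Hall and Ho [5] derived Stephanov's density rigorously as a Brown measure. Convergence to the Brown measure has been proved for all polynomials in Gaussian matrices, and for a large class of matrices with independent entries [6]. For the gauge theory itself, the relation $\mu_c=m_\pi/2$ is supported by effective Lagrangians [7], and at large $N$ by physical arguments and numerics [8].

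The closest explicit calculation is that of Neri and Metz [9]. They solved the cavity equations of [10] on a tree with the same asymmetry on every edge, with a heuristic passage to finite matrices. A chemical potential biases only one of the $d$ directions, and their solution does not cover that case.

In this paper we prove Stephanov's conclusions for a lattice gauge theory, with gauge group $U(N)$, infinite coupling and $N\to\infty$. Theorem 1 gives the exact density. Theorem 2 proves $\mu_c=m_\pi/2$ for every positive quark mass. Theorem 3 shows that this density is the limit of the lattice spectrum and justifies the replica trick with conjugate quarks, uniformly in the volume. The original Gaussian model is a special case of Lemma 1.

## II. The resolvent

Let $D$ be a random $M\times M$ matrix, $z=x+iy$ and $A=z-D$. Following the Hermitization method [11], put
$$F_\eta=\tfrac12\ln\det(A^\dagger A+\eta^2),\qquad F=F_0=\ln|\det A| .$$
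In our models $\langle F_\eta\rangle/M$ has a limit $\ell(z,\eta)$ as $N\to\infty$, for each $\eta>0$. Define
$$\ell(z)=\lim_{\eta\downarrow0}\ell(z,\eta),\qquad G=2\,\partial_z\ell,\qquad \rho=\frac1\pi\,\partial_{\bar z}G. \tag{1}$$
The function $\ell$ is subharmonic, and $\rho$ is a probability measure, the Brown measure. At a real mass $z=m$ the resolvent $G$ is the chiral condensate.

In (1) the regulator is removed last, whereas the eigenvalues of $D$ are governed by $F$. We compute (1) in Sec. IV and exchange the limits in Sec. V.

## III. The lattice model and naive replica trick

Fix $d\ge2$ and write
$$k=d-1,\qquad q=2d-1,\qquad c=\cosh2\mu .$$
Let $\Lambda$ be a $d$-dimensional torus with even sides and $V$ sites, and let $M=NV$. At infinite coupling the link variables are independent Haar elements of $U(N)$. The staggered operator is
$$(D\psi)_r=\sum_{\nu=0}^{d-1}\left(e^{\mu_\nu}U_{r,\nu}\psi_{r+\hat\nu}-e^{-\mu_\nu}U^\dagger_{r-\hat\nu,\nu}\psi_{r-\hat\nu}\right), \tag{2}$$
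with $\mu_0=\mu\geq0$ and $\mu_\nu=0$ otherwise. Staggered and boundary signs have been absorbed in the Haar measure. We omit the usual factor $\frac12$, so our masses are twice the conventional ones.

Each link $e$ joins an even site $r$ to an odd site $r'=r\pm\hat\nu$. This sorts the links into $2d$ types. After renaming the link variables, $e$ contributes $w_eU_e$ to $D_{rr'}$ and $w'_eU_e^\dagger$ to $D_{r'r}$, where $w_e=e^{\pm\mu_\nu}$ and $w_ew'_e=-1$. Keeping one link of each type gives a chiral matrix model on two sites:
$$D_2=\begin{pmatrix}0&\sum_jw_jU_j\\ \sum_jw'_jU_j^\dagger&0\end{pmatrix}. \tag{3}$$
In (3) we shall also allow other weights, and Gaussian links with independent complex entries of variance $1/N$. We use two standard facts.

**(T)** Suppose that the link matrices are independent, with laws that depend only on the type and are invariant under left and right unitary multiplication. Suppose that they are Gaussian, or uniformly bounded with deterministic limiting singular value distributions. Then they are asymptotically free and $R$-diagonal [12]. Thus the limiting normalized trace of a word is a sum over noncrossing partitions, each block of which alternates between one $U_e$ and its adjoint.

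By removing innermost blocks, we see that every contributing walk lifts to a closed walk on the covering tree, with each block on one edge. So every mean normalized moment of $(D,D^\dagger)$ has the same limit on $\Lambda$ as on two sites. The convergence is uniform in $\Lambda$, because a given moment involves finitely many patterns of words.

For Haar links the limit is the diagonal matrix element of the same word in
$$D_T=\sum_\nu\left(e^{\mu_\nu}u_\nu-e^{-\mu_\nu}u_\nu^{-1}\right).$$
Here the $u_\nu$ generate the free group, acting on its Cayley tree. By polynomial approximation, $2\ell(z,\eta)$ is the diagonal element of $\ln(|z-D_T|^2+\eta^2)$.

**(C)** Let $f$ be an $L$-Lipschitz function, in the Hilbert–Schmidt norm, of any number of independent Haar or Gaussian matrices of size at least $N$. Then $\ln\langle e^{f-\langle f\rangle}\rangle\le CL^2/N$, by the logarithmic Sobolev inequality [13].

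For $F_\eta$ we have $L^2\le CM/\eta^2$. Since $F\le F_\eta$, for every $n>0$
$$\limsup_{N\to\infty}\ \sup_\Lambda\ \frac1{2nM}\ln\left\langle|\det A|^{2n}\right\rangle\le\ell(z). \tag{4}$$
The same bound holds for the models (3), with their own $\ell$.

The naive replica trick starts from $Z_n=\langle\det^nA\rangle$, $n=1,2,\dots$. This is an entire function of $\mu$. An imaginary shift of $\mu$ can be absorbed in the temporal links, so
$$Z_n(\mu)=Z_n(0). \tag{5}$$
The naive trick thus predicts a spectrum independent of $\mu$. We shall find exactly where it fails.

## IV. The solution of the model

Let $\mu>0$ and $h(\varphi)=\cosh\varphi-c\sinh\varphi$. This function decreases from $1$ to $0$ on $[0,\varphi_1]$, where $\sinh\varphi_1=1/\sinh2\mu$. Let $\varphi_0\in(0,\varphi_1)$ be the root of $h(\varphi)=k(1-e^{-\varphi})$. For $\varphi_0\le\varphi\le\varphi_1$ define $\theta,t,\chi$ by
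$$k(1-e^{-\theta})=h(\varphi),\qquad t=\sinh\varphi,\qquad \chi=\frac{2k\sinh\theta}{(c+1)t}, \tag{6}$$
and put
$$E(\varphi,z)=\frac{x^2}{c-1}+\frac{1-\chi(e^\theta-1)}{(1+\chi)^2}\,\frac{y^2}{c+1}-2+\frac{4kt}{1+e^{-\theta}} . \tag{7}$$

**Theorem 1.** *Let $d\ge2$ and $\mu>0$. Then $\partial_\varphi E>0$. For the model (2), $\rho$ has a bounded density. Its support is*
$$\mathcal S=\{z:\ E(\varphi_0,z)\le0\le E(\varphi_1,z)\},$$
*and it is real analytic on $\mathcal S$.*

*(a) Let $\delta_*$ be the smaller root of $\delta^{-1}+q\delta=2(k+c)$. The outer boundary of $\mathcal S$ is the ellipse with semiaxes $\delta_*^{-1/2}-q\delta_*^{1/2}$ along $x$ and $\delta_*^{-1/2}+q\delta_*^{1/2}$ along $y$. Outside it,*
$$G=\frac{\gamma}{1+\gamma^2},\qquad z=\frac1\gamma-q\gamma,\qquad|\gamma|^2<\delta_* . \tag{8}$$

*(b) For $z\in\mathcal S$ let $\varphi$ be the unique root of $E(\varphi,z)=0$, and put*
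$$X=\frac{x}{(c-1)t},\qquad Y=\frac{y}{(c+1)t+2k\sinh\theta}.$$
*Then $\rho=\pi^{-1}\partial_{\bar z}G$, where*
$$G=\frac{(1-e^{-2\theta})(X-iY)}{4\,(1-Y^2\sinh^2\theta)},\qquad \ell=\frac12\ln\coth\frac\varphi2-\frac k2\ln\frac{4(1-Y^2\sinh^2\theta)}{(1+e^{-\theta})^2}. \tag{9}$$

*(c) The support has a hole if and only if $\sinh2\mu>k$. The hole is*
$$\frac{x^2}{4\sinh^2\mu}+\frac{y^2}{4\cosh^2\mu}<1-\frac{k}{\sinh2\mu}, \tag{10}$$
*and in it $G=0$ and $\ell=\mu$.*

*Proof.* **Step 1: equations at $\eta>0$.** We use the tree recursion of [9,10]. Let $A$ be the restriction of $z-D_T$ to any subtree, and put $R=(A^\dagger A+\eta^2)^{-1}$, $\tilde R=(AA^\dagger+\eta^2)^{-1}$. Then
$$\begin{pmatrix}A&-\eta\\ \eta&A^\dagger\end{pmatrix}^{-1}=\begin{pmatrix}RA^\dagger&\eta R\\ -\eta\tilde R&AR\end{pmatrix}.$$
Take the branch that leaves the root in direction $\pm\nu$. The $2\times2$ block of this inverse at the first vertex of the branch has the form
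$$\begin{pmatrix}\gamma_\nu&b_\nu^\pm\\-b_\nu^\mp&\bar\gamma_\nu\end{pmatrix},\qquad b_\nu^\pm>0 .$$
To see that the two directions are related in this way, note that transposing $A$ exchanges the diagonals of $R$ and $\tilde R$ and preserves that of $RA^\dagger$. Up to signs of basis vectors, transposition is the reversal of all directions. All spatial branches are equivalent, so $b_\nu^+=b_\nu^-$ for them.

Let $\delta_\nu=|\gamma_\nu|^2+b_\nu^+b_\nu^-$, and define
$$\zeta=X+iY=z+2\sum_\nu\gamma_\nu,\qquad B=\eta+\sum_\nu\left(e^{2\mu_\nu}b^+_\nu+e^{-2\mu_\nu}b^-_\nu\right),\qquad Q=|\zeta|^2+B^2. \tag{11}$$
By the Schur complement formula, the block at the root of the full tree has first row $(\bar\zeta,B)/Q$, and
$$\bar\gamma_\nu/\delta_\nu=\zeta-\gamma_\nu,\qquad b_\nu^\pm/\delta_\nu=B-e^{\mp2\mu_\nu}b_\nu^\mp . \tag{12}$$

For a spatial direction, $b_\nu^\pm=B\delta_\nu/(1+\delta_\nu)$ and $2kb_\nu^\pm<B$. Hence $\delta_\nu<1$. For the temporal direction,
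$$b_0^+(1-\delta_0e^{2\mu})=b_0^-(1-\delta_0e^{-2\mu}),$$
so $\delta_0\ne e^{-2\mu}$. Since $\delta_0$ is continuous in $\eta$ and tends to $0$ as $\eta\to\infty$, we have $\delta_0<e^{-2\mu}$. We can now solve (12):
$$\gamma_\nu=\frac{\delta_\nu X}{1+\delta_\nu}-\frac{i\delta_\nu Y}{1-\delta_\nu},\qquad b^\pm_\nu=\delta_\nu B\,\frac{1-\delta_\nu e^{\mp2\mu_\nu}}{1-\delta_\nu^2}.$$

Write $\delta_\nu=\tanh(\theta_\nu/2)$, with $\theta_0=\varphi<\varphi_1$ and $\theta_\nu=\theta$ for spatial $\nu$. For now $\theta$ is not tied to $\varphi$ by (6). Put $t=\sinh\varphi$, $h_0=h(\varphi)$, and $h_\nu=e^{-\theta}$ for spatial $\nu$. The definition of $\delta_\nu$ becomes
$$e^{-\theta_\nu}X^2+e^{\theta_\nu}Y^2+h_\nu B^2=\frac2{\sinh\theta_\nu}. \tag{13}$$
Equations (11) become
$$x=P_xX,\qquad y=P_yY,\qquad\eta=P_0B, \tag{14}$$
where
$$\begin{aligned}P_0&=\textstyle\sum_\nu h_\nu-k=h(\varphi)-k(1-e^{-\theta}),\\ P_x&=\textstyle\sum_\nu e^{-\theta_\nu}-k=P_0+(c-1)t,\\ P_y&=\textstyle\sum_\nu e^{\theta_\nu}-k=P_0+(c+1)t+2k\sinh\theta .\end{aligned}$$
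All three are positive, because $P_0=\eta/B$.

The function $f(s)=\sinh s\,[e^{-s}(X^2+B^2)+e^sY^2]$ is strictly increasing. By (13),
$$f(\theta)=2,\qquad f(\varphi)=2+(c-1)t^2B^2. \tag{15}$$
Therefore $0<\theta<\varphi<\varphi_1$.

**Step 2: the potential.** We claim that
$$2\ell(z,\eta)=-\sum_\nu\ln\tanh\frac{\theta_\nu}2-k\ln Q. \tag{16}$$
Summing (13) over $\nu$ gives
$$kQ=\sum_\nu\frac2{\sinh\theta_\nu}-\frac{x^2}{P_x}-\frac{y^2}{P_y}-\frac{\eta^2}{P_0}.$$
Treat the $\theta_\nu$ in this expression as independent variables, with $h_\nu=\cosh\theta_\nu-\cosh2\mu_\nu\sinh\theta_\nu$. Its derivative in $\theta_\nu$ is
$$-\frac{2\cosh\theta_\nu}{\sinh^2\theta_\nu}-e^{-\theta_\nu}X^2+e^{\theta_\nu}Y^2+h_\nu'B^2=-\frac Q{\sinh\theta_\nu},$$
by (13). So the right side of (16) is stationary in every $\theta_\nu$. Its total derivative in $\eta$ is then $2B/Q$, which equals $2\partial_\eta\ell$ by Step 1. Both sides of (16) are $2\ln\eta+o(1)$ as $\eta\to\infty$. This proves (16).

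Stationarity also gives
$$2\partial_z\ell(z,\eta)=\frac{\bar\zeta}Q,\qquad \partial_\mu\ell(z,\eta)=t\sinh2\mu\ \frac{B^2}Q\in[0,1]. \tag{17}$$
The spatial equation (13) implies $Q\ge2e^{-\varphi_1}/\sinh\varphi_1$. Hence $\bar\zeta/Q$ is bounded uniformly in $\eta$.

**Step 3: the ellipses.** First consider solutions of (13) and of the first two equations (14) with $B=0$ and $\theta=\varphi$. All $\gamma_\nu$ then have one value $\gamma$, with $|\gamma|^2=\delta=\tanh(\varphi/2)$. We get
$$\zeta=\gamma+\frac1\gamma,\qquad z=\frac1\gamma-q\gamma,\qquad(1-\delta^2)P_0=1-2(k+c)\delta+q\delta^2. \tag{18}$$
The last polynomial is negative at $\delta=1/q$ and at $\delta=1$. Hence $\tanh(\varphi_0/2)=\delta_*<1/q$. The map $\gamma\mapsto z$ takes $0<|\gamma|^2<\delta_*$ bijectively onto the exterior of the ellipse in (a).

Next suppose $P_0=0$ and $\theta>0$, so that (6) holds. Subtract $he^\theta$ times the spatial equation (13) from the temporal one. This eliminates $B$:
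$$(c-1)tX^2+\left[(c+1)t-2k(e^\theta-1)\sinh\theta\right]Y^2=\frac2t-\frac{4k}{1+e^{-\theta}}.$$
After multiplication by $t$, this is $E(\varphi,z)=0$.

At $\varphi=\theta=\varphi_0$, the function $E$ equals the positive number $(c-1)t^2e^\theta$ times $e^{-\theta}X^2+e^\theta Y^2-2/t$. So $E(\varphi_0,z)=0$ is the ellipse in (a), and the coefficient of $y^2$ in (7) is positive at $\varphi_0$. That coefficient increases with $\varphi$, because $\theta$ and $\chi$ decrease. Moreover,
$$\frac{d}{d\varphi}\,\frac t{1+e^{-\theta}}=\frac{k\,(2k\cosh\varphi-1)}{(2k-h)^2}>0 .$$
Thus $\partial_\varphi E>0$. At $\varphi_1$ we have $\theta=\chi=0$, and $E(\varphi_1,z)<0$ is the inequality (10).

**Step 4: removing the regulator.** Fix $z$ and take any sequence $\eta\to0$ along which $\theta$ and $\varphi$ converge. If $\varphi\to0$, then $P_0,P_x,P_y\to1$. In that case $X,Y,B$ stay bounded, contrary to (13). So $\varphi$ has a positive limit, and $X,Y$ converge by (14). There are three cases for the limiting values.

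(i) $P_0>0$. Then $B\to0$, and (15) gives $\theta=\varphi$. Positivity of $P_0$ means $\varphi<\varphi_0$. By (18), $z$ lies outside the outer ellipse and $\bar\zeta/Q$ tends to (8).

(ii) $P_0=0$ and $\theta>0$. Since $\theta\le\varphi$, we have $\varphi_0\le\varphi<\varphi_1$. By Step 3, $E(\varphi,z)=0$. The spatial equation (13) gives
$$Q=\frac{4(1-Y^2\sinh^2\theta)}{1-e^{-2\theta}} .$$
Now (16) and (17) yield (9).

(iii) $P_0=0$ and $\theta=0$. Then $\varphi=\varphi_1$, and the spatial equation gives $\theta B^2\to2$. Before the limit $h>k(1-e^{-\theta})$, so $\liminf hB^2\ge2k$. The temporal equation now gives $E(\varphi_1,z)\le0$. Also $\bar\zeta/Q\to0$ and $Q\tanh(\theta/2)\to1$, so $\ell=\mu$.

Because $\partial_\varphi E>0$, the three cases place $z$ in disjoint sets, and in case (ii) the point $z$ determines $\varphi$. The limits are therefore independent of the sequence. By dominated convergence, the limit of $\bar\zeta/Q$ is $G$.

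The implicit function theorem makes $\varphi(z)$ real analytic on a neighborhood of $\mathcal S$. The denominator in (9) is positive on $\mathcal S$, since (13) gives $Y^2\sinh^2\theta\le1-e^{-2\theta}$. Formula (9) matches (8) on the outer boundary, where $B=0$, and gives $G=0$ on the inner one.

So $G$ is Lipschitz, and $\rho$ has a bounded density that vanishes off $\mathcal S$ and is real analytic on $\mathcal S$. The total mass is one and the interior of $\mathcal S$ is connected. The density therefore cannot vanish on an open subset of $\mathcal S$, and the support is all of $\mathcal S$. ∎

We can now compare the spectrum with the pion. Take the infinite lattice at $\mu=0$, with mass $m>0$ and propagator $S=(m-D)^{-1}$. The pion correlator at zero spatial momentum is
$$\Pi(\tau)=\lim_{N\to\infty}\frac1N\sum_{r:\,r_0=\tau}\left\langle\mathrm{Tr}\,S_{0r}S_{0r}^\dagger\right\rangle .$$
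At $\mu=0$, summing over tree paths for the condensate and the meson masses is a classical method [14]. We repeat the short calculation in our normalization. Below we write $\ell_\mu$ to display the dependence on $\mu$.

**Theorem 2.** *Let $d\geq2$ and $m>0$. Then $\Pi(\tau)=\Pi(0)e^{-m_\pi|\tau|}$, where*
$$\cosh m_\pi=1+\frac m{2q}\left(dm+k\sqrt{m^2+4q}\right). \tag{19}$$
*The point $z=m$ lies outside, on, or inside the outer ellipse according as $\mu<m_\pi/2$, $\mu=m_\pi/2$, or $\mu>m_\pi/2$. Moreover,*
$$\ell_\mu(m)=\ell_0(m)\ \text{ for }0\le\mu\le m_\pi/2,\qquad \ell_\mu(m)>\ell_0(m)\ \text{ for }\mu>m_\pi/2 .$$
*As $m\downarrow0$, the condensate $G(m)$ tends to $\sqrt q/(2d)$ if $\mu=0$, and to zero for every $\mu>0$.*

*Proof.* At $\mu=0$ the operator $D$ is anti-Hermitian and bounded, so $S$ is a uniform limit of polynomials in $D$. Products of links along distinct non-backtracking paths become orthonormal as $N\to\infty$. Thus $\Pi$ can be computed on the tree.

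There the propagator at distance $j$ has modulus $g\gamma^j$, by the Schur complement formula. Here $\gamma>0$ solves $m=1/\gamma-q\gamma$, and $g=\gamma/(1+\gamma^2)$ is the condensate at $\mu=0$. Put $\delta=\gamma^2<1/q$.

Let $W$ be the sum of $\delta^{j}e^{ip\tau}$ over non-backtracking paths from the root, where $j$ is the length and $\tau$ the time displacement. Let $W_e$ be the part with first step $e$, and let $\bar e$ be the opposite step. Then
$$W=1+\sum_eW_e,\qquad W_e=\delta e^{ip\tau_e}(W-W_{\bar e}).$$
Solving these equations, we find
$$\sum_\tau\Pi(\tau)e^{ip\tau}=g^2W=\frac{g^2(1-\delta^2)}{1-2\delta(k+\cos p)+q\delta^2}.$$
This is the Fourier series of a pure exponential with $\delta^{-1}+q\delta=2(k+\cosh m_\pi)$, which is (19).

The point $m$ is outside the outer ellipse exactly when $\delta<\delta_*$, and on it when $\delta=\delta_*$. The function $\delta^{-1}+q\delta$ decreases on $(0,1/q)$. So these conditions read $\cosh m_\pi>\cosh2\mu$ and $\cosh m_\pi=\cosh2\mu$.

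By (17) and dominated convergence, $\ell_\mu-\ell_0$ is the integral over $[0,\mu]$ of the quark density $\lim_{\eta\to0}t\sinh2\mu\,B^2/Q$. This density vanishes in case (i) and equals one in case (iii). In case (ii) it is positive exactly when $\varphi>\varphi_0$, by (15). This proves the statement about $\ell_\mu$.

Finally, $g\to\sqrt q/(2d)$ as $m\downarrow0$. For $\mu>0$ the function $G$ is continuous and $G(0)=0$. ∎

## V. Conjugate quarks and the quenched limit

**Theorem 3.** *Consider the model (2) with $d\ge2$ and $\mu\ge0$. Fix $z$ with $\mathrm{Re}\,z\ne0$ and a real number $n>0$. As $N\to\infty$, uniformly over all tori with even sides,*
$$\frac1{2nM}\ln\left\langle|\det(z-D)|^{2n}\right\rangle\to\ell(z),\qquad\left\langle\left|\frac1M\ln|\det(z-D)|-\ell(z)\right|^2\right\rangle\to0 . \tag{20}$$
*Along any sequence of such tori with $N\to\infty$, the empirical eigenvalue distribution of $D$ converges weakly in probability to $\rho$.*

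We first treat two sites. We then reduce the case $n=1$ on any torus to two sites, in the spirit of Eguchi and Kawai [15]. Convexity in $n$ and a concentration bound do the rest. For matrices with independent entries, a second-moment approach and a comparison with a smaller system appear in [16].

**Lemma 1.** *Consider a model (3) with a fixed number, at least three, of independent links. Let each link be Haar or Gaussian, with fixed nonzero complex weights. For $z\neq0$ the number $\ell(z)$ is finite and $F/(2N)\to\ell(z)$ in probability. The first limit in (20) holds for every $n>0$, with $M=2N$.*

*Proof.* Let $\Omega$ be the event that all $\|U_j\|\le3$ and that
$$\max_{j\le3}\ \mathrm{dist}(U_jf,\mathbb Cf')\ge\epsilon\quad\text{for all unit vectors } f,f'\in\mathbb C^N. \tag{21}$$
For fixed $f,f',j$, the distance is at most $10\epsilon$ with probability at most $e^N(10\epsilon)^{2N-2}$. An $\epsilon$-net of pairs has at most $(3/\epsilon)^{4N}$ points. So the probability that the norm bounds hold and (21) fails is at most
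$$(3/\epsilon)^{4N}e^{3N}(10\epsilon)^{6N-6}.$$
For a small fixed $\epsilon$ it follows that $\mathbb P(\Omega)\to1$.

Fix $\eta>0$, $j\le3$ and a unit vector $\xi$. The rotation $U_j\to e^{i\alpha\xi\xi^\dagger}U_j$ preserves the measure. Let $\Psi(\alpha)$ be the exterior product of the columns of the $4N\times2N$ matrix $\binom{A(\alpha)}{\eta}$. It never vanishes. The coefficients of $e^{\pm i\alpha}$ in $A(\alpha)$ have rank one, so $\Psi$ is a trigonometric polynomial of degree at most one. In particular it stays in a space of dimension three.

The real and imaginary parts of the entries of the projector onto $\Psi(\alpha)$ are bounded by one. Each is a ratio of trigonometric polynomials of degree at most two, so it is constant or takes every value at most four times. The curve $\mathbb C\Psi(\alpha)$ in projective space therefore has length at most an absolute constant.

Let $\omega_j$ be its speed at $\alpha=0$, that is, the norm of the part of $\dot\Psi/\|\Psi\|$ orthogonal to $\Psi$. Invariance of the measure gives
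$$\langle\omega_j\rangle\le C. \tag{22}$$

Let $s_i$, $u^i$, $v^i$ be the singular values and the left and right singular vectors of $A$. Define $R,\tilde R$ as in Sec. IV. Projecting the derivative of the columns off their span, we obtain
$$\omega_j^2=\mathrm{Tr}\,R\dot A^\dagger(1-ARA^\dagger)\dot A=\eta^2\,\mathrm{Tr}\,R\dot A^\dagger\tilde R\dot A=\eta^2\sum_{i,l}\frac{|\xi^\dagger\mathcal K_{il}\,\xi|^2}{(s_i^2+\eta^2)(s_l^2+\eta^2)} .$$
Here, with subscripts $1,2$ for the two sites,
$$\mathcal K_{il}=w_j(U_jv_2^l)(u_1^i)^\dagger-w_j'\,v_1^l(U_ju_2^i)^\dagger,\qquad\|\mathcal K_{il}\|_{\rm HS}\ge|w_j|\,\|u_1^i\|\ \mathrm{dist}(U_jv^l_2,\mathbb Cv^l_1).$$
Both diagonal blocks of $A$ equal $z$. Hence, on $\Omega$, both halves of a singular vector with $s\le|z|/2$ have norm bounded below. By (21), the sum of $\|\mathcal K_{il}\|^2_{\rm HS}$ over $j\le3$ is bounded below whenever $s_i,s_l\le|z|/2$.

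Now average over $\xi$ uniform on the sphere. For any matrix $\mathcal K$,
$$\mathbb E_\xi|\xi^\dagger\mathcal K\xi|^2\ge\frac{\|\mathcal K\|^2_{\rm HS}}{N(N+1)},\qquad\mathbb E_\xi|\xi^\dagger\mathcal K\xi|^4\le C\left(\mathbb E_\xi|\xi^\dagger\mathcal K\xi|^2\right)^2 .$$
The second bound is Gaussian hypercontractivity, since the length and direction of a Gaussian vector are independent. By Minkowski's inequality, $\mathbb E_\xi\omega_j^4\le C(\mathbb E_\xi\omega_j^2)^2$. Hölder's inequality then gives $(\mathbb E_\xi\omega_j^2)^{1/2}\le C\,\mathbb E_\xi\omega_j$. Therefore, on $\Omega$,
$$\frac1N\,\partial_\eta F_\eta=\frac1N\sum_i\frac\eta{s_i^2+\eta^2}\le\frac2{|z|}+C\sum_{j\le3}\mathbb E_\xi\omega_j .$$
Use (22) and integrate in $\eta$ to get
$$\langle\mathbf 1_\Omega(F_\eta-F)\rangle\le CN\eta .$$

By (T) and (C), $F_\eta/(2N)\to\ell(z,\eta)$ in probability. It follows that $\ell(z)$ is finite and that $F/(2N)\to\ell(z)$ in probability. This also gives the lower bound on every positive moment. The upper bound is (4). ∎

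Stephanov's model is the case of two Gaussian links with weights $w=w'=i/\sqrt2$ and one Haar link with weights $w=w'=\mu$. A gauge transformation sets the Haar link to $1$. The covariance of the Gaussian term maps $\alpha+\beta\gamma_0$ to a multiple of $\alpha$, where $\gamma_0$ now denotes the exchange of the two sites. So the limit is $i$ times a semicircular element plus a free copy of $\mu\gamma_0$. Its Brown measure is his density [5]. Lemma 1 thus proves his replica prescription, for $z\ne0$ and every real $n>0$.

**Lemma 2.** *For the model (2) and $\mathrm{Re}\,z\ne0$,*
$$\liminf_{N\to\infty}\ \inf_\Lambda\ \frac1M\ln\left\langle|\det A|^2\right\rangle\ge2\ell(z).$$

*Proof.* **One link.** Write the determinant as a Grassmann integral,
$$\det A=\int\prod_re^{z\sigma_r}\prod_eW_e,\qquad\sigma_r=\bar\psi_r\psi_r,\qquad W_e=\exp\left(-w_e\bar\psi_rU_e\psi_{r'}-w'_e\bar\psi_{r'}U_e^\dagger\psi_r\right),$$
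normalized by $\int e^{\sigma_r}=1$.

With $K$ colors, the Haar average of $W_e$ is a polynomial $\Phi_K(\sigma_r\sigma_{r'})$ of degree at most $K$, with $\Phi_K(0)=1$ [17]. It is determined by
$$\Phi_K(\partial_1\partial_2)\,(z_1z_2)^K=(z_1z_2+1)^K, \tag{23}$$
since both sides are the determinant of a single link with masses $z_1,z_2$.

We use the Lefschetz decomposition of the Grassmann algebra at a site:
$$\bigoplus_{a+b\le N}\ \bigoplus_{j=0}^{N-a-b}\sigma^j\mathcal P_{ab},\qquad\sigma^{N-a-b+1}\mathcal P_{ab}=0. \tag{24}$$
Here $\mathcal P_{ab}$ consists of the traceless elements of degree $a$ in $\bar\psi$ and $b$ in $\psi$. These spaces are irreducible, pairwise inequivalent $U(N)$ modules.

The factor $W_e$ at $U_e=1$ is invariant under simultaneous rotation of its two ends. Its value at general $U_e$ is obtained by rotating one end. By Schur's lemma it is a sum over $a,b$ of polynomials in $\sigma_r\sigma_{r'}$ times
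$$T_{ab}=\sum_{\alpha,\beta}\pi_\alpha(\psi_r)\,\mathcal D^{ab}_{\alpha\beta}(U_e)\,\pi'_\beta(\psi_{r'}).$$
Here $\mathcal D^{ab}$ is the unitary irreducible representation, and $\pi,\pi'$ are suitable bases of $\mathcal P_{ab},\mathcal P_{ba}$.

To identify the polynomials, let $K=N-a-b$ and average $U_e$ over the subgroup $1_{a+b}\oplus U(K)$. At site $r$, project on the torus weight of the traceless monomial $\bar\psi_1\cdots\bar\psi_a\psi_{a+1}\cdots\psi_{a+b}$. These operations preserve the summands in (24) and commute with multiplication by $\sigma_r\sigma_{r'}$. They turn $W_e$ into a nonzero multiple of this monomial, times its partner at $r'$, times $\Phi_K(\sigma_r\sigma_{r'})$. Absorbing constants in the bases, we conclude that
$$W_e=\sum_{a+b\le N}\Phi_{N-a-b}(\sigma_r\sigma_{r'})\,T_{ab}. \tag{25}$$

**Factorization.** Let $\lambda$ assign labels $(a_e,b_e)$ to the links, and put $K_e=N-a_e-b_e$. A labeling contributes only if $\prod_eT_{a_eb_e}$ has equal degrees in $\bar\psi_r$ and $\psi_r$ at each site. Call this degree $N-N_r$. Then
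$$\det A=\sum_\lambda p_\lambda(z)S_\lambda(U),$$
where
$$p_\lambda(z)=\prod_e\Phi_{K_e}(\partial_r\partial_{r'})\prod_rz_r^{N_r}\Big|_{z_r=z},\qquad S_\lambda=\int\prod_re^{\sigma_r}\prod_eT_{a_eb_e} .$$
By Schur orthogonality the $S_\lambda$ are orthogonal, and
$$\langle|S_\lambda|^2\rangle=\prod_e\frac1{\dim\mathcal P_{a_eb_e}}\ \prod_rC_r . \tag{26}$$
Here $C_r$ is the sum, over the basis indices at $r$, of the squared moduli of the Grassmann integrals at $r$. It depends only on the parity of $r$ and on the labels carried by its $2d$ types of links.

The two-site model has at most $(N+1)^{4d}$ labelings. Choose one that contributes most to $\langle|\det(z-D_2)|^2\rangle$, and call its factors $p^{(2)},S^{(2)}$. Both sites have the same $N_r=N'$. Since $S^{(2)}\ne0$, the second relation in (24) gives $N'\le K_e$ for every $e$.

Copy this labeling to $\Lambda$ according to type, and call the resulting factors $p^\Lambda,S^\Lambda$. By (26),
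$$\langle|S^\Lambda|^2\rangle=\langle|S^{(2)}|^2\rangle^{V/2}.$$
By orthogonality and Lemma 1, it remains to prove that
$$\frac1{NV}\ln|p^\Lambda(z)|-\frac1{2N}\ln|p^{(2)}(z)|\to0\quad\text{uniformly in }\Lambda. \tag{27}$$

**The polynomials.** On either graph, consider the Dirac operator at $\mu=0$ with $N'$ colors, whose links are $N'\times N'$ corners of independent Haar elements of $U(K_e)$. Write it as $iH$. Then $H$ is Hermitian and $\|H\|\le2d$. Its one-link integrals are $\Phi_{K_e}$. So, up to a constant phase, $p(is)$ equals
$$\tilde p(s)=\langle\det(s-H)\rangle=\prod_e\Phi_{K_e}(-\partial_r\partial_{r'})\prod_rs_r^{N'}\Big|_{s_r=s} .$$

We show that $\tilde p$ has real roots, as do the related expected characteristic polynomials in [18]. A polynomial is called stable if it has no zero with all variables in the open upper half-plane. The Borcea–Brändén theorem [19] concerns linear maps on polynomials of degree at most $K$ in each variable. If the image of $\prod_r(s_r+u_r)^K$ is stable in $(s,u)$, then the map sends stable polynomials to stable polynomials or to zero.

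For $\Phi_K(-\partial_r\partial_{r'})$, equation (23) shows that this image is $[(s_r+u_r)(s_{r'}+u_{r'})-1]^K$ times the untouched factors. It is stable, because a product of two points of the upper half-plane is never $1$. The theorem applies to each link since $N'\le K_e$. Thus the real monic polynomial $\tilde p$ has only real roots. They lie in $[-2d,2d]$, because outside this interval $\det(s-H)$ has a nonrandom, nonzero sign.

It suffices to check (27) along subsequences, with arbitrary tori, on which $N'/N$ and all $K_e/N$ converge. If $N'/N\to0$, both terms tend to zero, because the roots of $p$ are bounded and at distance at least $|\mathrm{Re}\,z|$ from $z$.

Otherwise, (C) gives, for real $s>2d$,
$$\ln\tilde p(s)=\langle\ln\det(s-H)\rangle+O(V),$$
with $V=2$ on two sites. By (T), the normalized right sides have the same limit on both graphs. A probability measure on $[-2d,2d]$ is determined by its logarithmic potential on $s>2d$. So the two root distributions have the same weak limit. Since $s\mapsto\ln|z-is|$ is continuous on $[-2d,2d]$, equation (27) follows. ∎

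**Lemma 3.** *There are absolute constants $C,n_0>0$ with the following property. For the model (2), with any $N$, $\Lambda$ and $z$ such that $\det A$ is not identically zero,*
$$\ln\left\langle e^{n(F-\langle F\rangle)}\right\rangle\le Cd\,Mn^2\qquad(|n|\le n_0).$$

*Proof.* A Haar matrix is a product $R_N\cdots R_1$ of independent complex reflections (see [20]):
$$R_j=1-\frac{(e_j-\xi_j)(e_j-\xi_j)^\dagger}{1-\xi_j^\dagger e_j},$$
with $\xi_j$ uniform on the unit sphere of $\mathbb C^j$. Thus $F$ is a function of $dM$ independent vectors. It is integrable, being the logarithm of the modulus of a nonzero real analytic function on a compact connected manifold.

One vector enters $A$ through two terms of rank one. So, with the other vectors fixed, $|1-\xi_j^\dagger e_j|^2\det A$ is a polynomial of degree at most four in $\xi_j,\bar\xi_j$. This polynomial is almost surely not identically zero on the sphere.

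For any such polynomial $P$, the variable $\ln|P(\xi)|$ has exponential tails about a constant, with bounds independent of $P$ and of the dimension. To see this, let $\bar P(\xi)$ be the average of $|P(e^{i\alpha}\xi)|^2$ over $\alpha$. Factoring a trigonometric polynomial of degree four shows that $\ln|P(e^{i\alpha}\xi)|-\frac12\ln\bar P(\xi)$ has uniform exponential tails in $\alpha$.

The polynomial $\bar P$ is even, so on the sphere it agrees with a homogeneous polynomial $P_8$ of degree eight. Writing $\xi=g/|g|$ with $g$ Gaussian, we have $\bar P(\xi)=P_8(g)/|g|^8$. The Carbery–Wright inequality [21] states that
$$\mathbb P\left(|P_8(g)|\le\epsilon\|P_8\|_{L^2}\right)\le C\epsilon^{1/8}$$
for every nonzero real polynomial of degree at most eight. Apply it, together with Markov's inequality, to the numerator and the denominator. This proves the claim about $\ln|P|$.

Let $\mathbb E_i$ average over the $i$th vector only. Apply the claim to $|1-\xi_j^\dagger e_j|^2\det A$ and to $|1-\xi_j^\dagger e_j|^2$. We get $\mathbb E_i\,e^{n(F-\mathbb E_iF)}\le e^{Cn^2}$ for $|n|\le n_0$. The martingale increments of $F$ are conditional expectations of $F-\mathbb E_iF$. By Jensen's inequality they obey the same bound. Multiplying the $dM$ bounds proves the lemma. ∎

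*Proof of Theorem 3.* Take any sequence of tori with $N\to\infty$, and put $\phi(n)=M^{-1}\ln\langle e^{2nF}\rangle$. This function is convex and $\phi(0)=0$. By (4), $\limsup\phi(n)\le2n\ell$ for all $n>0$. By Lemma 2, $\phi(1)\to2\ell$. Convexity gives
$$\phi(n)\ge n\phi(1)\quad(n\ge1),\qquad\phi(n)\ge2\phi(1)-\phi(2-n)\quad(0<n<1).$$
Hence $\phi(n)\to2n\ell$ for every $n>0$.

By Lemma 2, $\det A$ is not identically zero for large $N$. Jensen's inequality and Lemma 3 give, for small $n>0$,
$$0\le\frac{\phi(n)}{2n}-\frac{\langle F\rangle}M\le Cd\,n .$$
Let $N\to\infty$ and then $n\to0$ to get $\langle F\rangle/M\to\ell$. Lemma 3 also gives $\mathrm{Var}\,F\le CdM$. The sequence of tori was arbitrary, so (20) follows.

The eigenvalues of $D$ are uniformly bounded, so $F/M$ is bounded in $L^2_{\rm loc}(d^2z)$. Convergence for almost every $z$ therefore implies convergence in mean in $L^1_{\rm loc}$. Applying $\Delta/2\pi$ proves convergence of the eigenvalue distribution. ∎

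We can now locate the failure of the naive trick. At $\mu=0$ the eigenvalues of $D$ are imaginary and come in opposite pairs, so $\det(m-D)>0$ for $m>0$. Equation (5) and Theorem 3 give, for every $\mu\ge0$ and every positive integer $n$,
$$\frac1{nM}\ln Z_n\to\ell_0(m),\qquad\frac1{2nM}\ln\frac{\langle\det^{2n}(m-D)\rangle}{\langle|\det(m-D)|^{2n}\rangle}\to\ell_0(m)-\ell_\mu(m). \tag{28}$$
By Theorem 2, the naive trick gives the quenched free energy if and only if $\mu\le m_\pi/2$. Beyond that point the average phase of the determinant is exponentially small in $NV$, at the rate given by Theorem 1.

## VI. Conclusions

For gauge group $U(N)$, infinite coupling and $N\to\infty$, the picture drawn in [3] holds in the lattice theory itself. Conjugate quarks reproduce the quenched free energy for every positive number of flavors, and any $\mu>0$ destroys the quenched condensate in the chiral limit.

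The lattice solution also contains effects that a static model cannot describe. The onset is exactly half the pion mass. The quark density saturates when the inner ellipse reaches the quark mass.

As an illustration, take $d=4$ and conventional bare mass $0.1$, so that $m=0.2$. Equations (19) and (10) put the onset at $\mu\approx0.34$ and saturation at $\mu\approx0.91$. Strong-coupling $SU(3)$ simulations report about $0.3$ and $1.0$ [22]. This comparison is only indicative: we have not determined the density at finite $N$ or finite gauge coupling, nor treated the group $SU(N)$.
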